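\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\K}{\mathcal K}
\newcommand{\J}{\mathcal J}
\newcommand{\Sh}{\mathsf S}
\newcommand{\F}{\mathrm F}
\newcommand{\op}{\mathrm{op}}
\newcommand{\tp}{^{\mathsf T}}
\newcommand{\dtv}{d_{\mathsf{TV}}}
\newcommand{\Ot}{\widetilde O}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[1]{\langle#1\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\inter}{int}
\DeclareMathOperator{\polylog}{polylog}

\title{Dimension-square mixing of Dikin walks on spectrahedra\\
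and convex polynomial bodies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weighted Dikin walks were recently shown to sample a $d$-dimensional polytope in
$\Ot(d^2)$ steps from a warm start, almost regardless of the number of facets.
We prove that this phenomenon does not depend on the constraints being linear.
On every bounded spectrahedron given by a strictly feasible $N\times N$ linear matrix
inequality, we construct a metric whose Dikin walk has $\chi^2$-relaxation time
$O(d^2\log^8 2N)$ for every exponential target. Up to logarithms, updating this metric
costs as much as the standard dense computation of the log-determinant Hessian.
A second construction gives relaxation time $d^2\polylog(mNd)$ on every convex body cut
out by a hyperbolic polynomial of degree $N$ and $m$ convex polynomial inequalities of
fixed degree. The second metric solves an explicit convex program, whose cost we do not
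bound. Both results rest on a pointwise acceptance criterion proved by Gaussian
integration by parts.
\end{abstract}

\section{Introduction}

The Dikin walk samples a convex body by proposing Gaussian steps whose shape is read off
from the constraints. It is affine-invariant, so it needs no rounding. The price is that
its speed depends on how the body is described. For a polytope with $m$ facets in $\R^d$,
Kannan and Narayanan~\cite{KN12} obtained $\Ot(md)$ steps from a warm start.

For polytopes this dependence has now been removed, up to logarithms. Chen, Dwivedi,
Wainwright, and Yu~\cite{CDWY18} reweighted the constraints, proved an $\Ot(d^{5/2})$
bound, and conjectured $\Ot(d^2)$. Laddha, Lee, and Vempala~\cite{LLV20} identified strong
self-concordance and symmetry as the relevant properties of the Lee--Sidford
metric~\cite{LS19}, and Kook~\cite{Koo26} reached $\Ot(d^{9/4})$. Chen and
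Kook~\cite{CK26} proved the conjecture; see also Lu~\cite{Lu26} and the other concurrent
work reported in~\cite{CK26}. A different sampler~\cite{GSTY26} takes $\Ot(m)$ iterations.

Nonlinear constraints have not benefited from this progress. The central example is a
\emph{spectrahedron}, the feasible set of a semidefinite program with an $N\times N$ matrix
constraint. Dikin walks for quadratic, semidefinite, and hyperbolic constraints were studied
in~\cite{Nar16,KV24,GKM24}. All bounds that we know for these walks grow at least linearly
with the total size of the nonlinear constraints. For instance, $d$ times the
log-determinant Hessian satisfies the hypotheses of \cite[Theorem~1]{CK26} and gives
$\Ot(d^2N)$. Chen and Kook obtain a dimension-square bound in total variation for one
nonlinear family, the full positive-semidefinite cone cut by halfspaces. There only the
halfspaces need reweighting.

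In optimization, Song and Zhang~\cite{SZ26} recently extended the Lee--Sidford barrier to
semidefinite programs, with parameter nearly linear in $d$. Sampling asks for more.
Self-concordance controls the change of the metric in operator norm, whereas the Metropolis
filter needs control in Frobenius norm and of certain mixed traces. The generic conversion
from one to the other loses a factor of $d$.

We show that dimension-square mixing holds for all these classes of constraints.
Theorem~\ref{thm:sdp} gives relaxation time $O(d^2\log^8 2N)$ on every bounded, strictly
feasible spectrahedron, with a deterministic and efficiently maintained metric.
Theorem~\ref{thm:gauge} and Corollary~\ref{cor:poly} give $d^2\polylog(mNd)$ for bodies
defined by a hyperbolic polynomial of degree $N$ and $m$ convex polynomials of fixed degree.
No self-concordant barrier for the convex polynomial constraints is needed. All bounds are in
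$\chi^2$-divergence and are uniform over exponential targets. They count steps of the walk;
we do not claim a smaller total arithmetic cost than membership-oracle samplers.
Table~\ref{tab} summarizes the comparison.

\begin{table}[t]
\centering\small
\caption{Steps of the Dikin walk from a warm start, in ambient dimension $d$.}\label{tab}
\begin{tabular}{@{}lll@{}}
\toprule
Body & Earlier bound & This paper ($\chi^2$)\\
\midrule
Polytope with $m$ facets & $d^2\log^{22}m$ in $\chi^2$ \cite{CK26} & $d^2\log^8m$\\
PSD cone cut by $m$ halfspaces & $\Ot(d^2)$ in TV \cite{CK26} & $d^2\log^8(md)$\\
Spectrahedron of size $N$ & polynomial in $N$ & $d^2\log^8N$\\
Hyperbolic body of degree $N$ & polynomial in $N$ \cite{Nar16} & $d^2\polylog(Nd)$\\
$m$ convex polynomials of fixed degree & --- & $d^2\polylog(md)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}

\subsection{Basic setup and notation}

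Throughout, $\K\subset\R^d$ is a compact convex set with nonempty interior. The target is
$\pi_\theta\propto e^{-\ip{\theta,x}}\mathbb I_\K(x)$ with $\theta\in\R^d$ arbitrary, and
$\xi\sim\mathsf N(0,I_d)$. Unless we say otherwise, $\lesssim$ hides a universal constant.

We write $|\cdot|$ for the Euclidean norm. For an array of numbers, matrices, or vectors in
a Hilbert space, $\norm\cdot_\F$ is the root of the sum of squares over all indices. We
abbreviate the arrays $(\partial_iY)_i$ and $(\partial_{ij}Y)_{ij}$ by $\partial Y$ and
$\partial^2Y$, and $\partial_h=\sum_ih_i\partial_i$. A \emph{flattening} of a tensor is the
matrix obtained by splitting its indices into two nonempty groups. For matrices,
$Y\bullet Z=\frac12(YZ+ZY)$.

\subsection{Local metrics and the Dikin walk}

A local metric is a smooth map $g:\inter\K\to\mathbb S^d_{++}$, and
$\norm h_{g(x)}^2=h\tp g(x)h$. Given a radius $r$, put $\eta=r/\sqrt d$. From $x$, the Dikin
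walk draws $y$ from $\mathcal P_x=\mathsf N(x,\eta^2g(x)^{-1})$, whose density is $p_x$. It
moves to $y$ with probability $\min\{1,e^{-\ip{\theta,y-x}}p_y(x)/p_x(y)\}$ if
$y\in\inter\K$, and otherwise stays. Let $\mathcal T$ be this kernel and
$\widetilde{\mathcal T}=(I+\mathcal T)/2$. We say that the walk has \emph{relaxation time}
at most $\tau$ if
\[
\chi^2(\nu_0\widetilde{\mathcal T}^k\,\|\,\pi_\theta)\le e^{-k/\tau}\chi^2(\nu_0\,\|\,\pi_\theta)
\qquad\text{for every initial law $\nu_0$ and every $k\ge0$.}
\]
From an $M$-warm start, divergence $\varepsilon$ is then reached in
$\lceil\tau\log(M/\varepsilon)\rceil$ steps.

\subsection{Regularity conditions for mixing}

Following~\cite{LLV20}, $g$ is \emph{$\bar\nu$-symmetric} if $\norm h_{g(x)}\le1$ implies
$x\pm h\in\K$, and $x\pm h\in\K$ implies $\norm h^2_{g(x)}\le\bar\nu$. It is \emph{strongly
self-concordant} (SSC) if $\norm{g^{-1/2}(\partial_hg)g^{-1/2}}_\F\le2\norm h_g$.

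\begin{definition}[Regular metric]\label{def:reg}
A local metric $g$ is \emph{regular} if the following hold at every $x\in\inter\K$, in every
linear coordinate system in which $g(x)=I$:
\begin{enumerate}[label=\textup{(R\arabic*)}]
\item $\norm{\partial_hg}_\F\le|h|$ for all $h$;
\item $\sum_i|(\partial_ig)u|^2\le|u|^2$ for all $u$;
\item $\norm{\partial^2g}_\F\le\sqrt d$;
\item $\bigl|\sum_{i,j}c_ic_j\,\partial_{ij}g_{ij}\bigr|\le d$ for all $c\in[0,1]^d$.
\end{enumerate}
\end{definition}

Condition (R1) implies SSC, and (R2) implies the mixed $23$-trace condition of~\cite{CK26}.
Condition (R4) is a second-order mixed trace. Multiplying a metric by $a^2$ divides its
normalized first derivatives by $a$ and its normalized second derivatives by $a^2$.

\begin{fact}[{\cite[Lemma~1.2]{LLV20}, \cite[Lemma~1]{CK26}}]\label{fact:ssc}
Let $g$ be SSC, let $x,y\in\inter\K$, and suppose $t=\norm{y-x}_{g(x)}<1$. Then
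$\norm{g(x)^{-1/2}g(y)g(x)^{-1/2}-I}_\F\le2t/(1-t)^2$. If $r\le1/2$ and $t\le\eta/10$, then
$\dtv(\mathcal P_x,\mathcal P_y)\le1/4$.
\end{fact}

\begin{fact}[{\cite[Fact~2, Lemma~3, Proposition~1]{CK26}}]\label{fact:cond}
Let $g$ be SSC and $\bar\nu$-symmetric, and let $\mathcal T$ be $\pi_\theta$-reversible.
Suppose $\dtv(\mathcal T_x,\mathcal T_y)\le1-a$ whenever $\norm{y-x}_{g(x)}\le\Delta$, where
$a,\Delta\in(0,1]$. Then the relaxation time is $O(\bar\nu/(a\Delta)^2)$.
\end{fact}

\subsection{Two metrics}

\paragraph{(1) Diffused Lewis weights.}
Let $\K=\{x:S(x)\succeq0\}$, where $S(x)=A_0+\sum_jx_jA_j$, the $A_j$ are real symmetric
$N\times N$ matrices, and $S\succ0$ on $\inter\K$. Since $\K$ is bounded, $A_1,\dots,A_d$ are
linearly independent, and so $d\le N^2$. Set
\[
p=2\log(2N),\qquad \kappa=(60p)^{-2}.
\]
For $x\in\inter\K$ and $\Sigma\in\mathbb S^d_{++}$, define
\[
H_j=S(x)^{-1/2}A_jS(x)^{-1/2},\qquad U_k=\sum_j(\Sigma^{1/2})_{kj}H_j,\qquad Q=\sum_kU_k^2 .
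\]
When $\norm Q_\op<3$, the first equation below has a unique solution $W$, given by a
geometric series:
\begin{equation}\label{eq:W}
W=e^{p(Q-I)}+\kappa\sum_kU_kWU_k,\qquad F(x,\Sigma)_{ab}=\Tr(WH_aH_b).
\end{equation}
Lemma~\ref{lem:exist} shows that $F(x,\Sigma)=\Sigma^{-1}$ has exactly one solution
$\Sigma_x$ in this domain. We set $G_{\mathrm{DL}}(x)=\Sigma_x^{-1}$.

For $\kappa=0$, this is an exponential variant of the noncommutative Lewis weights
of~\cite{Tom80,NPS20}. The new ingredient is the second term of $W$. To see its purpose,
differentiate the metric in a direction $H=\sum_jh_jH_j$. One meets the matrix
$(\Tr WU_aHU_b)_{ab}$, whose Frobenius norm is controlled by the weight $\sum_kU_kWU_k$.
For diagonal matrices this weight equals $QW$ and is harmless. In general it can charge
directions that $e^{p(Q-I)}$ neglects. Equation~\eqref{eq:W} forces
$\sum_kU_kWU_k\preceq W/\kappa$.

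\paragraph{(2) The Gaussian position of a polynomial gauge.}

\begin{definition}[Polynomial gauge]\label{def:gauge}
Let $\Lambda\ge1$ and $n\ge\max\{4\Lambda,\log3d\}$. A \emph{$(\Lambda,n)$-gauge} for $\K$ is
a smooth function $\varphi(x;v)\ge0$ on $\inter\K\times\R^d$ that is an even convex
polynomial of degree at most $n$ in $v$, has $\varphi(x;0)\le1$, and satisfies:
\begin{enumerate}[label=\textup{(G\arabic*)}]
\item if $\varphi(x;v)\le2d$, then $x\pm v/\Lambda\in\K$;
\item if $x\pm h\in\K$, then $\nabla_v^2\varphi[h,h]\le\Lambda n^2(1+\varphi)$ for all $v$;
\item the Hessian in the joint variable $(x,v)$ obeys
\[
\bigl|\nabla^2\varphi[(h,z),(h,z)]\bigr|\le\Lambda n\,(1+\varphi)^{\Lambda/n}
\bigl(\nabla_v^2\varphi[h,h]+\nabla_v^2\varphi[z,z]\bigr).
\]
\end{enumerate}
\end{definition}

Given a gauge, we set $G_\varphi(x)=M_x^{-2}$, where
\begin{equation}\label{eq:pos}
M_x=\operatorname*{arg\,min}_{M\in\mathbb S^d_{++}}\ \E\varphi(x;M\xi)-\log\det M .
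\end{equation}
This program fits the Gaussian proposal itself to the body. It is a smooth, local version of
the $\ell$-position of Figiel and Tomczak-Jaegermann~\cite{FT79}.

\section{Main results}

\subsection{A pointwise acceptance criterion}

\begin{theorem}\label{thm:crit}
There is a universal radius $r>0$ with the following property. If $g$ is regular and
$\bar\nu$-symmetric, then for every $\theta$ the Dikin walk has relaxation time
$O(d\bar\nu)$. The same holds if the walk also rejects every proposal with
$\max\{\norm{y-x}_{g(x)},\norm{y-x}_{g(y)}\}>1$.
\end{theorem}

The conclusion is that of \cite[Theorem~2]{CK26}. That theorem uses lower-trace
self-concordance and a bootstrap along the random proposal path. Our hypotheses are
deterministic inequalities at a single point, which makes them accessible when the
constraints do not commute.

\subsection{Spectrahedra}

\begin{theorem}\label{thm:sdp}
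Let $\K=\{x\in\R^d:S(x)\succeq0\}$ be a convex body, where $S$ is an affine map into the
symmetric $N\times N$ matrices and $S\succ0$ on $\inter\K$. For a universal constant $C_0$,
the metric $g=C_0p^8G_{\mathrm{DL}}$ is regular and $O(dp^8)$-symmetric. Hence, for every
exponential target, its Dikin walk has relaxation time $O(d^2\log^82N)$.
\end{theorem}

\begin{proposition}[Cost of a step]\label{prop:cost}
In Theorem~\ref{thm:sdp}, suppose that $g(x)$ is known and $\norm{y-x}_{g(x)}\le1$. Then
$g(y)$ can be computed deterministically to relative Frobenius error $\delta\in(0,1/2)$ in
$(dN^\omega+d^{\omega-1}N^2)\polylog(N/\delta)$ real arithmetic operations, where $\omega$ is
an admissible exponent for matrix multiplication.
\end{proposition}

By the last sentence of Theorem~\ref{thm:crit}, longer proposals can be rejected without
evaluating the metric. The mixing bounds refer to the exact metric.

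\begin{corollary}\label{cor:sdp}
For every exponential target, there is a Dikin walk with relaxation time $O(d^2\log^82m)$ on
a polytope with $m$ facets, and $O(d^2\log^82md)$ on an intersection of $m$ ellipsoids or on
the positive-semidefinite cone cut by $m$ halfspaces. Here the body is assumed bounded and
full-dimensional in the ambient dimension $d$.
\end{corollary}

\subsection{Hyperbolic and convex polynomial constraints}

\begin{theorem}\label{thm:gauge}
Let $\K$ have a $(\Lambda,n)$-gauge $\varphi$. Then a constant multiple of $G_\varphi$ is
regular and $C_\Lambda n^Cd$-symmetric, where $C$ is universal and $C_\Lambda$ depends only
on $\Lambda$. Hence, for every exponential target, its Dikin walk has relaxation time
$O(C_\Lambda n^Cd^2)$.
\end{theorem}

Call a closed convex set $\mathcal C$ \emph{hyperbolic of degree $N$} if some polynomial $f$
of degree at most $N$ is positive on $\inter\mathcal C$, vanishes on $\partial\mathcal C$, and
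has only real zeros on each line that meets $\inter\mathcal C$. Strictly feasible affine
sections of hyperbolicity cones have this form~\cite{Gar59}. So does $\R^d$, with $f\equiv1$.

\begin{corollary}\label{cor:poly}
Let $\K=\mathcal C\cap\{f_1\le0,\dots,f_m\le0\}$ be a convex body, where $\mathcal C$ is
hyperbolic of degree $N\ge1$, and the $f_i$ are convex polynomials on $\R^d$ of degree at most
$D$ that are negative on $\inter\K$. There is a metric of the form \eqref{eq:pos} whose Dikin
walk, after scaling, has relaxation time at most
\[
C_D\,d^2\log^C\bigl(2(m+1)Nd\bigr)
\]
for every exponential target. Here $C$ is universal and $C_D$ depends only on $D$.
\end{corollary}

\section{Proof of Theorem~\ref{thm:crit} via Gaussian integration by parts}

The logarithm of the proposal ratio is essentially a Gaussian quadratic form whose matrix
depends on the same Gaussian. We first bound such forms. For a symmetric matrix field $E$,
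let $(\dv E)_i=\sum_j\partial_jE_{ij}$.

\begin{lemma}\label{lem:ibp}
Let $E:\R^d\to\mathbb S^d$ be smooth and compactly supported. Suppose that
\[
\norm E_\F,\quad\norm{\partial E}_\F,\quad\norm{\partial^2E}_\F,\quad|\dv E|,\quad
\norm{\partial\dv E}_\F,\quad|\dv\dv E|
\]
are everywhere at most $a$. Then $\norm{\xi\tp E(\xi)\xi-\Tr E(\xi)}_{L^2}\lesssim a$.
\end{lemma}

\begin{proof}
For a vector field $v$, let $\boldsymbol\delta v=\ip{\xi,v}-\dv v$ be its Gaussian
divergence. We use the standard relations \cite[\S1.3]{Nua06}
\[
\E(\boldsymbol\delta v)^2\le\E|v|^2+\E\norm{\partial v}_\F^2,\qquad
\partial_k\boldsymbol\delta v=v_k+\boldsymbol\delta(\partial_kv).
\]
Let $w=E\xi-\dv E$, whose $i$-th entry is $\boldsymbol\delta$ of the $i$-th row of $E$.
Applying the relations row by row gives $\E|w|^2+\E\norm{\partial w}_\F^2\lesssim a^2$.
Expanding the definitions gives
\[
\xi\tp E\xi-\Tr E=\boldsymbol\delta w+2\boldsymbol\delta(\dv E)+\dv\dv E .
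\]
Each of the three terms has $L^2$ norm $O(a)$.
\end{pro```

```latex
% (the line cut off above is \end{proof}; the source continues from it)
\end{proof}

\begin{lemma}[Pointwise acceptance]\label{lem:acc}
Let $g$ be regular and $\bar\nu$-symmetric, and let $r$ be a small enough universal constant.
For every $x\in\inter\K$, a proposal $y\sim\mathcal P_x$ satisfies, with probability at least
$15/16$,
\[
y\in\inter\K,\qquad\max\{\norm{y-x}_{g(x)},\norm{y-x}_{g(y)}\}\le1,\qquad p_y(x)/p_x(y)\ge1/e .
\]
\end{lemma}

\begin{proof}
Take $x=0$ and $g(0)=I$, and write $y=\eta\xi$. If $|\xi|\le20\sqrt d$, then $|y|\le20r$. So
$y\in\inter\K$, and Fact~\ref{fact:ssc} gives $\norm{g(y)-I}_\F\le50r\le1/2$.

Fix such a $y$. The six quantities in Lemma~\ref{lem:ibp} are invariant under rotations, so
we may assume $g(y)=\operatorname{Diag}(\gamma_i)$ with $\gamma_i\in[\frac12,\frac32]$. Let
$\hat g$ and $\hat\partial$ refer to the coordinates $\sqrt{\gamma_i}\,y_i$, in which
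Definition~\ref{def:reg} applies. This rescaling changes (R1)--(R3) only by constants, and
$\dv\dv g=\sum_{ij}\gamma_i\gamma_j\hat\partial_{ij}\hat g_{ij}$. By Cauchy--Schwarz,
\[
\ip{\dv g,u}^2\le d\sum_j|(\partial_jg)u|^2,\qquad
\norm{\partial\dv g}_\F^2\le d\,\norm{\partial^2g}_\F^2 .
\]
Therefore, at $y$,
\[
\norm{\partial g}_\F+|\dv g|+\norm{\partial^2g}_\F\lesssim\sqrt d,\qquad
\norm{\partial\dv g}_\F+|\dv\dv g|\lesssim d .
\]
Each derivative in $\xi$ contributes a factor $\eta=r/\sqrt d$. Hence all six quantities are
$O(r)$ for $E_0(\xi)=g(\eta\xi)-I$ on the ball $|\xi|\le20\sqrt d$.

Let $\chi$ be a smooth radial cutoff that equals $1$ on $|\xi|\le10\sqrt d$, is supported in
$|\xi|<20\sqrt d$, and has $|\chi|+|\nabla\chi|+\norm{\nabla^2\chi}_\F\lesssim1$. By the
product rule, $E=\chi E_0$ satisfies Lemma~\ref{lem:ibp} with $a=O(r)$. With probability at
least $0.99$ we have $|\xi|\le10\sqrt d$. On this event the first two claims hold, and
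\[
2\log\frac{p_y(x)}{p_x(y)}=\log\det(I+E)-\xi\tp E\xi\ge\Tr E-\xi\tp E\xi-\norm E_\F^2 .
\]
Chebyshev's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:crit}]
We use the downhill halfspace argument of~\cite{CK26}. Let $\norm{y-x}_{g(x)}\le\eta/10$, so
that $\dtv(\mathcal P_x,\mathcal P_y)\le1/4$. Label the two points so that
$\ip{\theta,x}\le\ip{\theta,y}$. The set $\{z:\ip{\theta,z}\le\ip{\theta,x}\}$ has
$\mathcal P_x$-mass at least $1/2$, so $\min\{p_x,p_y\}$ gives it mass at least $1/4$. Discard
the points that violate Lemma~\ref{lem:acc} for $x$ or for $y$. Mass at least $1/8$ remains,
and each remaining point is accepted from both $x$ and $y$ with probability at least $1/e$.
Thus $\dtv(\mathcal T_x,\mathcal T_y)\le1-1/(8e)$, and Fact~\ref{fact:cond} applies with
$\Delta=\eta/10$.

The additional rejection rule is symmetric in the two endpoints, so it preserves
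reversibility. It rejects none of the moves used above.
\end{proof}

\section{Proof of Theorem~\ref{thm:sdp} via a square root of the weights}\label{sec:sdp}

We write $G_{\mathrm{DL}}$ as a Gram matrix in a Hilbert space and differentiate the vectors.

A congruence of $S$ conjugates all the $H_j$ by one orthogonal matrix, so it leaves $F$
unchanged. Under a linear change of $x$, both $F$ and $\Sigma^{-1}$ transform as quadratic
forms. We may therefore \emph{normalize} any given pair $(x,\Sigma)$ so that $x=0$, $S(0)=I$,
and $\Sigma=I$. At that pair, $H_j=U_j=A_j$. We write
\[
A(h)=\sum_jh_jA_j,\qquad Z_C=\sum_{a,b}C_{ab}A_aA_b .
\]

\subsection{The square root}

Let $\mathcal H$ be the Hilbert space of square-summable families $Y=(Y_w)$ of $N\times N$
matrices, indexed by finite words $w$ in the letters $1,\dots,d$. Matrices act on
$\mathcal H$ by left multiplication. We identify a single matrix with the family supported on
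the empty word. For a tuple $V=(V_1,\dots,V_d)$, define a shift $\Sh_V$ by
$(\Sh_VY)_{kw}=V_kY_w$ and $(\Sh_VY)_\emptyset=0$. Then $\norm{\Sh_VY}^2=\sum_k\norm{V_kY}^2$.

Put $L=e^{p(Q-I)/2}$, and let $X\in\mathcal H$ solve
\begin{equation}\label{eq:X}
X=L+\sqrt\kappa\,\Sh_UX .
\end{equation}
Since $\kappa\norm{\Sh_U}^2\le\kappa\norm Q_\op<1$, the solution is unique and smooth in
$(x,\Sigma)$. Moreover $W=\sum_wX_wX_w\tp$, so
\[
F_{ab}=\ip{T_a,T_b}\qquad\text{for }T_a=H_aX .
\]
Call a pair \emph{admissible} if $\norm Q_\op<3$ and $F\preceq2\Sigma^{-1}$.

\begin{lemma}\label{lem:basic}
At a normalized admissible pair, the following hold for $Y,Y_k\in\mathcal H$ and all matrices
$Z$ and $C$:
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\norm Q_\op\le2$ and $\norm X^2=\Tr W\le5d$;
\item $\sum_k\norm{A_kY}^2\le2\norm Y^2$ and $\norm{\sum_kA_kY_k}^2\le2\sum_k\norm{Y_k}^2$;
\item $\norm{A(h)}_\op^2\le2|h|^2$, \ $\norm{A(h)X}^2\le2|h|^2$, \ and $\sum_b\ip{Y,T_b}^2\le2\norm Y^2$;
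\item $\norm{Z_CX}\le2\norm C_\F$;
\item $\sum_k\norm{ZA_kX}^2\le\kappa^{-1}\norm{ZX}^2$.
\end{enumerate}
Parts \textup{(a)--(d)} remain true if $\kappa$ is replaced by any number in $[0,\kappa]$.
\end{lemma}

\begin{proof}
We have $\Tr(L^2Q)\le\Tr(WQ)=\Tr F\le2d\le e^p$, which rules out an eigenvalue of $Q$ above
$2$. Splitting the spectrum of $Q$ at $1/2$ gives
$\Tr L^2\le Ne^{-p/2}+2\Tr(L^2Q)\le\frac12+4d$. Since $\Tr W=\Tr L^2+\kappa\Tr F$, part (a)
follows.

Part (b) states that the column and the row formed by the $A_k$ have norm at most $\sqrt2$. It
implies the first inequality of (c). The other two restate $F\preceq2I$. Part (d) follows from
(b) and (c). Finally, \eqref{eq:X} gives
$\norm{ZX}^2=\norm{ZL}^2+\kappa\sum_k\norm{ZA_kX}^2$, which proves (e).
\end{proof}

Part (e) is what the diffusion term buys. Together with (b) and (c), it gives
\begin{equation}\label{eq:jordan}
\sum_k\norm{(A(h)\bullet A_k)X}^2\lesssim p^2|h|^2 .
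\end{equation}

\subsection{First derivatives}

A dot denotes the derivative in the direction $(\dot x,\dot\Sigma)=(h,B)$. When $h=0$, we
write $\dot F=\J B$.

\begin{lemma}\label{lem:first}
At a normalized admissible pair,
\[
\norm{\dot X}+\norm{\dot F}_\F\lesssim p^2|h|+p\norm B_\F,\qquad
\ip{B,(I+\J)B}\ge\tfrac12\norm B_\F^2 .
\]
For $h=0$, both bounds remain true if $\kappa$ is replaced by any number in $[0,\kappa]$.
\end{lemma}

\begin{proof}
Let $H=A(h)$. Direct differentiation gives
\begin{gather}
\dot H_k=-H\bullet A_k,\qquad\dot U_k=\dot H_k+\tfrac12A(Be_k),\qquad
\dot Q=Z_B-H\bullet Q-\sum_kA_kHA_k,\label{eq:dots}\\
\dot L=\frac p2\int_0^1L^s\dot QL^{1-s}\,ds,\qquad
\dot X=\dot L+\sqrt\kappa\,(\Sh_A\dot X+\Sh_{\dot U}X).\notag
\end{gather}
For symmetric $Z$, the weighted AM--GM inequality in an eigenbasis of $L$ gives
\begin{equation}\label{eq:amgm}
\norm{L^sZL^{1-s}}\le\norm{ZL}\le\norm{ZX}\qquad(0\le s\le1).
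\end{equation}
Since $Q$ commutes with $L$, we have $\norm{(H\bullet Q)L}\le2\norm{HL}\lesssim|h|$. By
Lemma~\ref{lem:basic}(b,c,e), $\norm{\sum_kA_kHA_kX}\lesssim p|h|$. Hence
$\norm{\dot L}\lesssim p^2|h|+p\norm B_\F$. By \eqref{eq:jordan},
$\norm{\Sh_{\dot U}X}\lesssim p|h|+\norm B_\F$. As $\sqrt\kappa\norm{\Sh_A}\le1/2$, the bound on
$\dot X$ follows. Next,
\[
\norm{\dot F}_\F^2\lesssim\sum_a\norm{\dot T_a}^2\lesssim p^2|h|^2+\norm{\dot X}^2
\]
by Lemma~\ref{lem:basic}(b,c) and \eqref{eq:jordan}.

Now let $h=0$ and $\norm B_\F=1$. Part (e) is not needed in this case. We have
$\norm{\dot L}\le p$ and $\norm{\Sh_{\dot U}X}\le1$. So $\norm{\dot X}\le4p$ and
$\norm{\dot X-\dot L}\le7p\sqrt\kappa$. Also
$\ip{\dot L,Z_BX}=\frac p2\int_0^1\Tr(L^{2-s}Z_BL^sZ_B)\,ds\ge0$. Therefore
\[
\ip{B,\J B}=2\ip{\dot X,Z_BX}\ge-28p\sqrt\kappa\ge-\tfrac12 .\qedhere
\]
\end{proof}

\begin{lemma}[Existence and symmetry]\label{lem:exist}
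For each $x\in\inter\K$, the equation $F(x,\Sigma)=\Sigma^{-1}$ has a unique solution with
$\norm Q_\op<3$. It is smooth in $x$. With $G=G_{\mathrm{DL}}$ and $H=\sum_jh_jH_j$,
\begin{equation}\label{eq:sandwich}
\tfrac12\norm H_\op^2\le\norm h_{G(x)}^2\le5d\,\norm H_\op^2 .
\end{equation}
\end{lemma}

\begin{proof}
Replace $\kappa$ by a parameter $\kappa'\in[0,\kappa]$; the map $F$ is analytic in $\kappa'$.
By Lemma~\ref{lem:basic}(a,c), every solution has $\norm Q_\op\le2$, and its inverse satisfies
\eqref{eq:sandwich}. Since $h\mapsto\norm H_\op$ is a norm, the solution pairs
$(\kappa',\Sigma)$ form a compact set. At each of them, the normalized Jacobian of
$F-\Sigma^{-1}$ in $\Sigma$ is $I+\J$, which is invertible. By the implicit function theorem,
the number of solutions does not depend on $\kappa'$.

For $\kappa'=0$, the solutions are the critical points of
\begin{equation}\label{eq:init}
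\Sigma\mapsto p^{-1}\Tr e^{p(Q-I)}-\log\det\Sigma .
\end{equation}
Since $Q$ is linear in $\Sigma$, this function is strictly convex and coercive. It has exactly
one critical point, and the proof of Lemma~\ref{lem:basic}(a) shows that $\norm Q_\op\le2$
there. Smoothness in $x$ also follows from the implicit function theorem.
\end{proof}

For the rest of this section, we normalize at $(x,\Sigma_x)$. The symbol $\partial_i$ includes
the variation of $\Sigma_x$.

\begin{lemma}\label{lem:R12}
For unit vectors $h$ and $u$,
\[
\norm{\partial_hG}_\F\lesssim p^2,\qquad\norm{\partial_hX}\lesssim p^3,\qquad
\sum_i|(\partial_iG)u|^2\lesssim p^8 .
\]
\end{lemma}

\begin{proof}
Differentiating $F=\Sigma^{-1}$ shows that $(I+\J)\partial_hG$ equals $\dot F$ in the direction
$(h,0)$. Lemma~\ref{lem:first} gives the first two bounds. For the third, let $H=A(u)$. Then
\[
((\partial_iG)u)_b=-\ip{(A_i\bullet H)X,T_b}-\ip{HX,(A_i\bullet A_b)X}
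+2\ip{\partial_iX,(H\bullet A_b)X}.
\]
We sum the squares over $i$ and $b$. The first term contributes $O(p^2)$, by
Lemma~\ref{lem:basic}(c) and \eqref{eq:jordan}. The second contributes $O(1)$, by the adjoint
of Lemma~\ref{lem:basic}(d). The third contributes $O(p^6\cdot p^2)$, by the adjoint of the
bound on $\partial_hX$ and by \eqref{eq:jordan}.
\end{proof}

\subsection{Second derivatives}

For a finite family $Z=(Z_\alpha)$ of $N\times N$ matrices, let
$[Z]=\norm{\sum_\alpha Z_\alpha\tp Z_\alpha}_\op^{1/2}$. Thus
$\sum_\alpha\norm{Z_\alpha Y}^2\le[Z]^2\norm Y^2$, and $[A]\le\sqrt2$. We use three rules.
\begin{enumerate}[label=(\roman*)]
\item The family of all products $Y_\beta Z_\alpha$ has bracket at most $[Y][Z]$.
\item For a scalar matrix $O$, the family $(\sum_\alpha O_{\beta\alpha}Z_\alpha)_\beta$ has
bracket at most $\norm O_\op[Z]$.
\item The family $(\sum_kA_kZ_{k\alpha})_\alpha$ has bracket at most $\sqrt2\,[Z]$.
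\end{enumerate}
Each is checked by applying the matrices to a vector, using Lemma~\ref{lem:basic}(b) for (iii).

\begin{lemma}\label{lem:R34}
We have $\norm{\partial^2G}_\F\lesssim p^7\sqrt d$, and
$\bigl|\sum_{ij}c_ic_j\partial_{ij}G_{ij}\bigr|\lesssim p^8d$ for $c\in[0,1]^d$.
\end{lemma}

\begin{proof}
Let $M_i=-\frac12\partial_iG$ and $\widetilde\Sigma(y)=(I+\sum_iy_iM_i)^2$. This agrees with
$\Sigma_y$ to first order at $y=0$. In Steps 1--3 we evaluate everything along
$(y,\widetilde\Sigma(y))$, and we write $\widetilde F(y)=F(y,\widetilde\Sigma(y))$.

\emph{Step 1: the second derivative of $X$.}
By Lemma~\ref{lem:R12}, the three linear maps
\[
C\mapsto(\ip{M_i,C})_i,\qquad u\mapsto(M_iu)_i,\qquad C\mapsto(\ip{M_iM_j,C})_{ij}
\]
have norms $O(p^2)$, $O(p^4)$, and $O(p^6)$. The last bound follows from the first two, since
$\ip{M_iM_j,C}=\ip{M_j,M_iC}$. With $R=S(y)^{-1/2}$,
\[
H_a=RA_aR,\qquad U_k=H_k+\sum_{i,l}y_i(M_i)_{kl}H_l,\qquad
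Q=\sum_{a,b}\widetilde\Sigma_{ab}\,RA_aR^2A_bR .
\]
At $y=0$ we have $\partial_iR=-\frac12A_i$, $\partial_{ij}R=\frac34A_i\bullet A_j$,
$\partial_i\widetilde\Sigma=2M_i$, and $\partial_{ij}\widetilde\Sigma=2M_i\bullet M_j$. The
product rule and (i)--(iii) give
\begin{equation}\label{eq:brackets}
[\partial H]+[\partial^2H]\lesssim1,\qquad[\partial U]+[\partial^2U]\lesssim p^4,\qquad
[\partial Q]\lesssim p^2,\qquad[\partial^2Q]\lesssim p^6 ,
\end{equation}
where each family runs over all of its indices.

By Duhamel's formula, with the second integral over the simplex $s_0+s_1+s_2=1$,
\[
\partial_{ij}L=\frac p2\int_0^1L^s(\partial_{ij}Q)L^{1-s}ds
+\frac{p^2}4\int\bigl(L^{s_0}(\partial_iQ)L^{s_1}(\partial_jQ)L^{s_2}+(i\leftrightarrow j)\bigr)ds_1ds_2 .
\]
By \eqref{eq:amgm} and \eqref{eq:brackets}, the first array has norm $O(p^7\sqrt d)$. For the
second, let $\Psi(Z)=\sum_i(\partial_iQ)Z(\partial_iQ)$. This map is completely positive and
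self-adjoint. It has norm at most $[\partial Q]^2$ for the operator and trace norms, and hence,
by interpolation, for every Schatten norm. H\"older's inequality gives
\[
\sum_{ij}\norm{L^{s_0}(\partial_iQ)L^{s_1}(\partial_jQ)L^{s_2}}^2
=\Tr\Bigl(L^{2s_0}\Psi\bigl(L^{s_1}\Psi(L^{2s_2})L^{s_1}\bigr)\Bigr)
\le[\partial Q]^4\Tr L^2\lesssim p^8d .
\]
So $\norm{\partial^2L}_\F\lesssim p^7\sqrt d$. Differentiating \eqref{eq:X} twice,
\[
(I-\sqrt\kappa\,\Sh_A)\,\partial_{ij}X=\partial_{ij}L
+\sqrt\kappa\,(\Sh_{\partial_iU}\partial_jX+\Sh_{\partial_jU}\partial_iX+\Sh_{\partial_{ij}U}X).
\]
Since $\norm{\partial X}_\F\lesssim p^3\sqrt d$, we conclude that
$\norm{\partial^2X}_\F\lesssim p^7\sqrt d$.

\emph{Step 2: the norm of $\partial^2\widetilde F$.}
We have
\begin{align}
\partial_{ij}\widetilde F_{ab}&=\ip{\partial_{ij}T_a,T_b}+\ip{T_a,\partial_{ij}T_b}
+\ip{\partial_iT_a,\partial_jT_b}+\ip{\partial_jT_a,\partial_iT_b},\label{eq:F2}\\
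\partial_{ij}T_a&=A_a\partial_{ij}X+(\partial_iH_a)\partial_jX+(\partial_jH_a)\partial_iX
+(\partial_{ij}H_a)X .\label{eq:T2}
\end{align}
By Step 1, $\norm{\partial^2T}_\F\lesssim p^7\sqrt d$. Lemma~\ref{lem:basic}(c) then gives the
same bound for the first two arrays in \eqref{eq:F2}. Next,
$\partial_iT_a=-(A_i\bullet A_a)X+A_a\partial_iX$. Lemma~\ref{lem:basic}(b,d) and
Lemma~\ref{lem:R12} give
\begin{equation}\label{eq:gram}
\Bigl\lVert\sum_{i,a}C_{ia}\partial_iT_a\Bigr\rVert\lesssim p^3\norm C_\F,\qquad
\norm{\partial T}_\F\lesssim p^3\sqrt d .
\end{equation}
So the Gram matrix of the vectors $\partial_iT_a$ has operator norm $O(p^6)$ and trace
$O(p^6d)$. Its Frobenius norm is therefore $O(p^6\sqrt d)$. Hence
$\norm{\partial^2\widetilde F}_\F\lesssim p^7\sqrt d$.

\emph{Step 3: the mixed trace of $\partial^2\widetilde F$.}
Set $a=i$ and $b=j$ in \eqref{eq:F2}, and sum against $c_ic_j$. By \eqref{eq:gram}, the last
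two terms contribute at most $\norm{\sum_ic_i\partial_iT_i}^2+\norm{\partial T}_\F^2\lesssim p^6d$.
By \eqref{eq:T2}, each of the first two contributes
\[
\sum_{ij}c_ic_j\ip{\partial_{ij}X,A_iA_jX}+\sum_jc_j\ip{Y_j,T_j},
\]
where
\[
Y_j=-\Bigl(\sum_ic_iA_i^2\Bigr)\partial_jX-\sum_ic_i(A_i\bullet A_j)\partial_iX
+\sum_ic_i(\partial_{ij}H_i)X .
\]
The first sum is $O(p^7d)$ by Cauchy--Schwarz. The matrix $\partial_{ij}H_i$ is a fixed linear
combination of $A_i^2A_j$, $A_iA_jA_i$, and $A_jA_i^2$. So Lemma~\ref{lem:basic}(b) gives
$\sum_j\norm{Y_j}^2\lesssim\norm{\partial X}_\F^2+\norm X^2\lesssim p^6d$. Since
$\sum_j\norm{T_j}^2=d$, we obtain $|\sum_{ij}c_ic_j\partial_{ij}\widetilde F_{ij}|\lesssim p^7d$.

\emph{Step 4: the true metric.}
Let $B_{ij}$ be the second derivatives of $\Sigma_y-\widetilde\Sigma(y)$ at $0$. We
differentiate $G=F(y,\Sigma_y)$ and $G=\Sigma_y^{-1}$ twice:
\[
\partial_{ij}G=\partial_{ij}\widetilde F+\J B_{ij}=6M_i\bullet M_j-B_{ij}.
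\]
By Lemma~\ref{lem:R12}, $\sum_{ij}\norm{M_iM_j}_\F^2\lesssim p^{12}d$. Since
$\norm{(I+\J)^{-1}}\le2$, the arrays $(B_{ij})$ and $\partial^2G$ have norm $O(p^7\sqrt d)$.
Finally, $(\J B)_{ij}=2\ip{\dot X,(A_i\bullet A_j)X}$ with $\norm{\dot X}\lesssim p\norm B_\F$.
Hence
\[
\sum_{ij}|(\J B_{ij})_{ij}|\lesssim p\sum_{ij}\norm{B_{ij}}_\F\norm{(A_i\bullet A_j)X}\lesssim p^8d .
\]
Combining this with Step 3 proves the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sdp}]
By Lemmas~\ref{lem:R12} and~\ref{lem:R34}, the metric $C_0p^8G$ is regular when $C_0$ is large.
We have $x\pm h\in\K$ exactly when $\norm H_\op\le1$. So \eqref{eq:sandwich} shows that the
metric is $5C_0p^8d$-symmetric. Theorem~\ref{thm:crit} now applies.
\end{proof}

\section{Proof of Theorem~\ref{thm:gauge} via convex polynomials}

A general gauge has no matrix structure, so the square root of Section~\ref{sec:sdp} is not
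available. We replace it by a property of all convex polynomials: after Gaussian smoothing, the
Hessian stays bounded under a random shift of length almost $\sqrt d$.

Let $(\beta_t)_{t\in[0,1]}$ be a standard Brownian motion in $\R^d$. We use the following
consequence of Gaussian hypercontractivity \cite[Chapter~5]{Jan97}: a polynomial $\gamma$ of
degree at most $n$ satisfies $\norm\gamma_{L^2}\le3^n\norm\gamma_{L^1}$.

\subsection{The smoothed Hessian of a convex polynomial}

\begin{lemma}\label{lem:convex}
Let $\psi$ be a convex polynomial on $\R^d$ of degree at most $n$, with
$\E\nabla^2\psi(\xi)\preceq I$. Put $\Gamma_t=\E[\nabla^2\psi(\beta_1)\mid\beta_t]$ and
$t_0=1/(2n^2\log^33d)$. Then $\E\norm{\Gamma_{t_0}}_\op^4\lesssim1$.
\end{lemma}

\begin{proof}
We first show that every convex polynomial $\psi$ of degree at most $n$, with
$\Gamma=\E\nabla^2\psi(\xi)$, satisfies
\begin{equation}\label{eq:third}
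\norm{\E\nabla^3\psi(\xi)[u]}_\F^2\le\rho\,\norm\Gamma_\op\,\Gamma[u,u],\qquad\rho=2n^2\log3d .
\end{equation}
Consider the seminorm $\mathsf n(B)=(\E\nabla^2\psi(\xi)[B\xi,B\xi])^{1/2}$ on symmetric
matrices. Let $\Pi$ be an orthogonal projection of rank $k$. The polynomial
$\phi(s)=\E\psi(\xi-s\Pi\xi)$ is convex and symmetric about $s=1$. So on $[0,2]$,
\[
|\phi'|\le|\phi'(0)|=\Tr(\Gamma\Pi)\le k\norm\Gamma_\op .
\]
Markov's inequality for polynomials gives $\mathsf n(\Pi)^2=\phi''(0)\le n^2k\norm\Gamma_\op$.

A positive-semidefinite $B$ with eigenvalues $b_1\ge\dots\ge b_d\ge b_{d+1}=0$ equals
$\sum_k(b_k-b_{k+1})\Pi_k$, where $\Pi_k$ has rank $k$. Hence
\[
\mathsf n(B)\le n\norm\Gamma_\op^{1/2}\sum_kb_k(\sqrt k-\sqrt{k-1})
\le n\,(\norm\Gamma_\op\log3d)^{1/2}\norm B_\F .
\]
Splitting a general $B$ into positive and negative parts gives
$\mathsf n(B)^2\le\rho\norm\Gamma_\op\norm B_\F^2$. By Gaussian integration by parts and
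Cauchy--Schwarz,
\[
\ip{\E\nabla^3\psi[u],B}=\E\nabla^2\psi[u,B\xi]\le\Gamma[u,u]^{1/2}\,\mathsf n(B).
\]
This proves \eqref{eq:third}.

We now use a trace-moment argument from stochastic localization~\cite{Eld13,LV17}. The
martingale $\Gamma_t\succeq0$ is polynomial in $\beta_t$, and
$d\Gamma_t=\sum_jV_{t,j}\,d\beta_{t,j}$ with
$V_{t,j}=\E[\partial_j\nabla^2\psi(\beta_1)\mid\beta_t]$. Apply \eqref{eq:third} to
$\psi(\beta_t+\sqrt{1-t}\,\cdot\,)$. For $t\le1/2$, this gives
$\sum_jV_{t,j}^2\preceq2\rho\norm{\Gamma_t}_\op\Gamma_t$. Let $\ell=4\lceil\log3d\rceil$. By
It\^o's formula, the drift of $\Tr\Gamma_t^\ell$ is at most
\[
\frac{\ell^2}2\Tr\Bigl(\Gamma_t^{\ell-2}\sum_jV_{t,j}^2\Bigr)
\le\ell^2\rho\,\norm{\Gamma_t}_\op\Tr\Gamma_t^{\ell-1}\le\ell^2\rho\,d^{1/\ell}\Tr\Gamma_t^\ell .
\]
Since $\ell^2\rho\,t_0\lesssim1$, Gr\"onwall's inequality gives
$\E\Tr\Gamma_{t_0}^\ell\lesssim d$. The claim follows.
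\end{proof}

\subsection{The metric and its derivatives}

From here to the end of the section, implied constants may depend on $\Lambda$. The exponent in
$n^{O(1)}$ is universal.

By (G1), the convex function $\varphi(x;\cdot)$ grows at least linearly. So the objective in
\eqref{eq:pos} is coercive, and its Hessian in $M$ is positive definite. Thus $M_x$ is unique
and smooth in $x$. The objective depends on $M$ only through the law $\mathsf N(0,\Sigma)$ with
$\Sigma=M^2$, so the construction is affine-invariant. Recall the heat equation: differentiating
a Gaussian expectation in $\Sigma$ along $B$ applies $\frac12\ip{B,\nabla_v^2}$ to the
integrand. The optimality condition is therefore
\begin{equation}\label{eq:opt}
G(x)=\Sigma_x^{-1}=\E\nabla_v^2\varphi(x;\Sigma_x^{1/2}\xi),\qquad G=G_\varphi .
\end{equation}
Fix $x$ and choose coordinates with $\Sigma_x=I$. By convexity,
\begin{equation}\label{eq:mean}
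\E\varphi(x;\xi)\le\varphi(x;0)+\E\ip{\xi,\nabla_v\varphi}\le1+d .
\end{equation}

\begin{lemma}[Symmetry]\label{lem:gsym}
If $|h|\le1/(2\Lambda)$, then $x\pm h\in\K$. If $x\pm h\in\K$, then $|h|^2\le3\Lambda n^2d$.
\end{lemma}

\begin{proof}
For a unit vector $u$, Jensen's inequality and evenness give
$\varphi(x;u/2)\le\E\varphi(x;\ip{\xi,u}u)\le\E\varphi(x;\xi)\le2d$. The first claim now follows
from (G1). The second follows from \eqref{eq:opt}, (G2), and \eqref{eq:mean}.
\end{proof}

\begin{lemma}[Flattenings]\label{lem:flat}
Let $\mathsf T=\E\nabla_x^{j}\nabla_v^{k-j}\varphi(x;\xi)$, where $j\le2$ and $2\le k\le6$.
Every flattening of $\mathsf T$ with at most one $x$-index in each group has operator norm
$\lesssim n^{O(1)}$. In particular, $\norm{\mathsf T}_\F\lesssim n^{O(1)}\sqrt d$.
\end{lemma}

\begin{proof}
Let $\Gamma$, $\widehat\Gamma$, and $\mu$ be the conditional expectations, given $\beta_{t_0}$,
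of $\nabla_v^2\varphi$, of the joint Hessian $\nabla^2\varphi$, and of $1+\varphi$, all
evaluated at $(x;\beta_1)$. Put $\vartheta=\Lambda/n\le1/4$. For a nonnegative polynomial
$\gamma$ of degree at most $n$,
\[
\norm\gamma_{L^{1/(1-\vartheta)}}\le\norm\gamma_{L^1}^{1-2\vartheta}\norm\gamma_{L^2}^{2\vartheta}
\le9^\Lambda\,\E\gamma .
\]
Apply this conditionally to $\gamma=\nabla_v^2\varphi[h,h]$. Then (G3) and H\"older's inequality
give $\norm{\widehat\Gamma}_\op\lesssim n\mu^\vartheta\norm\Gamma_\op$. By \eqref{eq:mean} and
$n\ge\log3d$, we have $\E\mu^{4\vartheta}\le(3d)^{4\vartheta}\lesssim1$. So
Lemma~\ref{lem:convex} yields $\E\norm{\widehat\Gamma}_\op^2\lesssim n^2$.

Test the flattening against tensors $\mathsf A'$ and $\mathsf A''$ of unit Frobenius norm,
listing the $x$-index first when there is one. Write
$\beta_{t_0}=\sqrt{t_0/2}\,(\xi'+\xi'')$ with independent standard Gaussians $\xi'$ and $\xi''$.
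Contract all indices of $\mathsf A'$ except the first with the Hermite tensor of $\xi'$ of the
matching order. Place the resulting vector in the $x$-block or the $v$-block of $\R^{2d}$,
according to the type of the first index, and call it $\alpha'$. Define $\alpha''$ from
$\mathsf A''$ and $\xi''$ in the same way. These two vectors are independent and have second
moments $O(1)$. Gaussian integration by parts gives
\[
(t_0/2)^{(k-2)/2}\,\mathsf T[\mathsf A',\mathsf A'']=\E\ip{\alpha',\widehat\Gamma\alpha''}
\lesssim(\E\norm{\widehat\Gamma}_\op^2)^{1/2}\lesssim n .
\]
Since $1/t_0\le2n^5$, the first claim follows. For the second, use a permitted flattening in
which one group is a single index. Such a matrix has rank at most $d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauge}]
Let $\mathsf T_4=\E\nabla_v^4\varphi$ and $\J B=\frac12\mathsf T_4[B]$. Integrating by parts
twice,
\[
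0\le\E\nabla_v^2\varphi[B\xi,B\xi]=\norm B_\F^2+2\ip{B,\J B}.
\]
Hence $\norm{(I+\J)^{-1}}\le2$. Write $\Sigma_i=\partial_i\Sigma_x=-\partial_iG$ and
$\Sigma_{ij}=\partial_{ij}\Sigma_x$. Define the constant-coefficient operators
$\mathcal D_i=\partial_{x_i}+\frac12\ip{\Sigma_i,\nabla_v^2}$. Differentiating \eqref{eq:opt}
once and twice gives
\begin{align}
-\Sigma_i&=\E\,\partial_{x_i}\nabla_v^2\varphi+\J\Sigma_i,\label{eq:d1}\\
\partial_{ij}G&=2\Sigma_i\bullet\Sigma_j-\Sigma_{ij}
=\E\,\mathcal D_i\mathcal D_j\nabla_v^2\varphi+\J\Sigma_{ij}.\label{eq:d2}
\end{align}
We verify (R1)--(R4) up to a factor $n^{O(1)}$. Each flattening from Lemma~\ref{lem:flat} is
named by the index types in its two groups.

\emph{(R1).} By \eqref{eq:d1} and the flattening $x|vv$, the map $h\mapsto\sum_ih_i\Sigma_i$ has
norm $\lesssim n^{O(1)}$.

\emph{(R2).} Apply \eqref{eq:d1} to a unit vector $u$, and sum the squared norms over $i$. The
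first term is bounded by the flattening $v|xv$. By (R1), the second contributes
$\lesssim n^{O(1)}\norm{\mathsf T_4[u]}_\F^2$, which is bounded by the flattening $v|vvv$.

\emph{(R3).} By (R1) and (R2), $\sum_{ij}\norm{\Sigma_i\Sigma_j}_\F^2\lesssim n^{O(1)}d$. The
array $\E\,\mathcal D_i\mathcal D_j\nabla_v^2\varphi$ is a sum of four arrays. Each is obtained
from a tensor of Lemma~\ref{lem:flat} by applying the adjoint of the map in (R1) to at most two
pairs of indices. So its norm is $\lesssim n^{O(1)}\sqrt d$. Solving \eqref{eq:d2} gives the
same bound for $(\Sigma_{ij})$ and for $\partial^2G$.

\emph{(R4).} Let $\mathcal O=\sum_ic_i\partial_{v_i}\mathcal D_i$. By \eqref{eq:d2},
\[
\sum_{ij}c_ic_j\partial_{ij}G_{ij}=\E\,\mathcal O^2\varphi
+\frac12\sum_{ij}c_ic_j\,\mathsf T_4[e_i,e_j,\Sigma_{ij}].
\]
The operator $\mathcal O$ has one part of type $xv$ and one of type $vvv$. Their coefficient
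tensors have norm $\lesssim n^{O(1)}\sqrt d$. So the flattenings $xv|xv$, $xv|vvv$, and
$vvv|vvv$ give $|\E\,\mathcal O^2\varphi|\lesssim n^{O(1)}d$. By Cauchy--Schwarz, the last sum is
at most $\norm{\mathsf T_4}_\F\norm{(\Sigma_{ij})}_\F\lesssim n^{O(1)}d$ in absolute value.

Multiplying $G$ by a large enough factor $C_\Lambda n^{O(1)}$ therefore makes it regular.
Lemma~\ref{lem:gsym} gives the symmetry parameter, and Theorem~\ref{thm:crit} gives the
relaxation time.
\end{proof}

\section{Applications}

Corollary~\ref{cor:sdp} follows from Theorem~\ref{thm:sdp} by taking $S$ block diagonal. A
halfspace needs a block of size $1$, and an ellipsoid needs one of size $d+1$.

For Corollary~\ref{cor:poly}, we build one term of a gauge for each constraint. We may assume
that $D\ge2$ is even. Let $q=\lceil C_D'\log(2(m+1)Nd)\rceil$ and $n=qD$, where $C_D'\ge4$ is
chosen at the end.

\subsection{A hyperbolic constraint}

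For $x\in\inter\K$, factor $f(x+tv)=f(x)\prod_{a=1}^N(1+t\lambda_a)$. The numbers
$\lambda_a=\lambda_a(x;v)$ are real, and $x\pm v\in\mathcal C$ exactly when
$\lambda_*:=\max_a|\lambda_a|\le1$. Set
\[
\phi_k(x;v)=\frac1k\sum_a\lambda_a^k=\frac{(-1)^{k-1}}{k!}\,\nabla^k\log f(x)[v,\dots,v],
\qquad\varphi_0=n\phi_n .
\]
The second expression shows that $\phi_k$ is a form of degree $k$ in $v$, and that
$\nabla_x\phi_k=-\nabla_v\phi_{k+1}$.

Fix $v$ and $h$. By the Helton--Vinnikov theorem~\cite{HV07}, there are real symmetric
$N\times N$ matrices $V$ and $H$ with $f(x+sv+th)=f(x)\det(I+sV+tH)$. Taking $V$ diagonal and
differentiating $\Tr(V+tH)^k$ twice, we obtain
\[
\nabla_v^2\phi_k[h,h]=(k-1)\sum_{a,b}H_{ab}^2\int_0^1\bigl(s\lambda_a+(1-s)\lambda_b\bigr)^{k-2}ds .
\]
Since $n$ is even, $\phi_n$ is convex in $v$, and
\[
\pm\nabla_v^2\phi_{n+1}\preceq2\lambda_*\nabla_v^2\phi_n,\qquad
0\preceq\nabla_v^2\phi_{n+2}\preceq2\lambda_*^2\nabla_v^2\phi_n .
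\]
The joint Hessian of $\phi_n$ in the direction $(h,z)$ is
$\nabla_v^2\phi_n[z,z]-2\nabla_v^2\phi_{n+1}[h,z]+\nabla_v^2\phi_{n+2}[h,h]$. As
$\lambda_*\le\varphi_0^{1/n}$, the function $\varphi_0$ satisfies (G3) with a universal
$\Lambda$.

If $x\pm h\in\K$, then $\norm H_\op\le1$. By convexity of $s\mapsto s^{n-2}$ and H\"older's
inequality,
\[
\nabla_v^2\varphi_0[h,h]\le n^2\sum_a\lambda_a^{n-2}(H^2)_{aa}
\le n^2N^{2/n}\varphi_0^{1-2/n}\lesssim n^2(1+\varphi_0).
\]
Finally, $\varphi_0\le2d$ implies $\lambda_*\le2$, and so $x\pm v/2\in\mathcal C$.

\subsection{A convex polynomial constraint}

Here implied constants depend on $D$. Let $f=f_i$ with $i\ge1$, and define
\begin{gather*}
s=-f(x),\qquad a=\ip{\nabla f(x),v},\qquad b=\int_{-1}^1\bigl(f(x+tv)-f(x)\bigr)dt,\\
u=\frac{a^2}{s^2}+\frac bs,\qquad w=u+\frac12,\qquad\varphi_i=w^q .
\end{gather*}
As a function of $v$, the polynomial $u$ is even, convex, and nonnegative, and it vanishes at
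$0$. Moreover,
\[
\nabla_v^2u=\frac2{s^2}\nabla f(x)\nabla f(x)\tp+\frac1s\int_{-1}^1t^2\,\nabla^2f(x+tv)\,dt .
\]
All norms on univariate polynomials of degree at most $D$ are equivalent. Apply this to the
nonnegative polynomials $f(x+tv)-f(x)-ta$ and $\nabla^2f(x+tv)[h,h]$. For $|t|\le1$, we get
\begin{equation}\label{eq:equiv}
\begin{aligned}
\bigl(f(x+tv)-f(x)-ta\bigr)+\nabla^2f(x+tv)[v,v]&\lesssim b,\\
\nabla^2f(x+tv)[h,h]+|\nabla^3f(x)[v,h,h]|&\lesssim s\,\nabla_v^2u[h,h].
\end{aligned}
\end{equation}

\emph{(G3).} Let dots denote derivatives in the joint direction $(h,z)$, and put
$\sigma^2=\nabla_v^2u[h,h]+\nabla_v^2u[z,z]$. We have
\begin{gather*}
\dot a=\ip{\nabla f(x),z}+\nabla^2f(x)[h,v],\qquad
\ddot a=2\nabla^2f(x)[h,z]+\nabla^3f(x)[v,h,h],\\
\dot b=\int_{-1}^1\ip{\nabla f(x+tv)-\nabla f(x),h+tz}\,dt,\\
\ddot b=\int_{-1}^1\bigl(\nabla^2f(x+tv)[h+tz,h+tz]-\nabla^2f(x)[h,h]\bigr)dt .
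\end{gather*}
By \eqref{eq:equiv} and Cauchy--Schwarz,
\[
|\dot s|\le s\sigma,\qquad|\dot a|+|\dot b|\lesssim s\sigma\sqrt w,\qquad
|\ddot s|+|\ddot a|+|\ddot b|\lesssim s\sigma^2 .
\]
Hence $|\dot w|\lesssim w\sigma$ and $|\ddot w|\lesssim w\sigma^2$, so
$|\ddot\varphi_i|\lesssim q^2w^q\sigma^2$. Since $\nabla_v^2\varphi_i\succeq qw^{q-1}\nabla_v^2u$
and $w=\varphi_i^{D/n}$, condition (G3) holds for $\varphi_i$.

\emph{(G2).} If $x\pm h\in\K$, then $u(h)\le3$. By convexity and equivalence of norms, for
$|t|\le1$,
\[
0\le u(v+th)\le\tfrac12u(2v)+\tfrac12u(2th)\lesssim u(v)+u(h)\lesssim w .
\]
So the first two derivatives of $t\mapsto u(v+th)$ at $0$ are $O(w)$. This gives
$\nabla_v^2\varphi_i[h,h]\lesssim q^2\varphi_i$.

\emph{(G1).} If $\varphi_i\le2d$, then $u(v)\le2$, and so $u(v/\Lambda)\le2/\Lambda$. By
\eqref{eq:equiv}, $f(x\pm v/\Lambda)\le-s+O(s\Lambda^{-1/2})$. This is negative once $\Lambda$
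is large in terms of $D$.

\begin{proof}[Proof of Corollary~\ref{cor:poly}]
Let $\varphi=\varphi_0+\varphi_1+\dots+\varphi_m$. It is an even convex polynomial of degree at
most $n$ in $v$, and $\varphi(x;0)=m2^{-q}\le1$. Each term is nonnegative and at most $\varphi$.
So the estimates above add up to (G1)--(G3), with a constant $\Lambda$ that depends only on $D$.
Choose $C_D'$ so that $n\ge4\Lambda$, and apply Theorem~\ref{thm:gauge}.
\end{proof}

\appendix
\section{Proof of Proposition~\ref{prop:cost}}

Choose coordinates with $\Sigma_x=I$, and let $c>0$ be a small universal constant. By
Lemma~\ref{lem:R12}, a universal multiple of $p^4G$ is SSC. Also
$\norm{y-x}_{G(x)}\le C_0^{-1/2}p^{-4}$. So for large $C_0$, Fact~\ref{fact:ssc} gives
$\norm{\Sigma_y-I}_\F\le c/p$.

Let $\mathcal B$ be the Frobenius ball of radius $c/p$ around $\Sigma_y$, and put
$\mathcal E(\Sigma)=F(y,\Sigma)-\Sigma^{-1}$. On $\mathcal B$ we have
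$\frac12I\preceq\Sigma\preceq2I$ and $\norm Q_\op<3$. At admissible points of $\mathcal B$,
Lemma~\ref{lem:first} gives
\[
\ip{\mathrm D\mathcal E[B],B}\gtrsim\norm B_\F^2,\qquad
\norm{\mathrm D\mathcal E[B]}_\F\lesssim p\norm B_\F .
\]
Move outward from $\Sigma_y$ along a segment in $\mathcal B$. As long as the points are
admissible, $\norm{\mathcal E}_\F\lesssim c$, so they are strictly admissible. By continuity,
all of $\mathcal B$ is admissible.

Hence, for a small constant $c'$, the map $\Sigma\mapsto\Sigma-c'p^{-2}\mathcal E(\Sigma)$ fixes
$\Sigma_y$ and contracts $\mathcal B$ by a factor $1-\Omega(p^{-2})$. Started at
$I\in\mathcal B$, it reaches error $O(\delta)$ after $O(p^2\log(1/\delta))$ evaluations of $F$,
each to accuracy $\delta$.

It remains to evaluate $F$. By orthogonal invariance, Cholesky factors may replace the matrix
square roots. Forming the $H_j$ and the $U_k$, and later the matrix $F$, costs
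$O(dN^\omega+d^{\omega-1}N^2)$. Since $\norm Q_\op\le2$, the exponential series and the
geometric series in \eqref{eq:W} can be truncated after $O(\log(N/\delta))$ terms. Each term
costs $O(dN^\omega)$. This proves the proposition.

The metric at the starting point is computed once. One minimizes the convex function
\eqref{eq:init}, and then follows the parameter $\kappa'$ of Lemma~\ref{lem:exist} from $0$ to
$\kappa$ with the same iteration.

\end{document}
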